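\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\regret}{\mathit{regret}}
\newcommand{\RM}{\mathcal{RM}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}

\title{Iterated Regret Minimization:\\ A Simpler Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pass showed that in a finite strategic game, iterated regret
minimization, started from any nonempty closed product set of pure or
mixed strategy profiles, leaves a nonempty product set from which nothing
more can be deleted. We give a two-paragraph proof of this theorem, based
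on the fact that nested nonempty compact sets have a common point. We also
show that if the initial sets are convex, no passage to the limit is
needed. In particular, starting from all mixed strategies, the process
stops within $\max_i |A_i|-1$ rounds, where $A_i$ is player $i$'s action
set. This proves the mixed-strategy half of a conjecture of Halpern and
Pass. The pure-strategy half is false, and a closed initial set that is
not convex can require infinitely many rounds.
\end{abstract}

\section{Introduction}

Many solution concepts are defined by repeatedly deleting strategies.
Each of them raises two basic questions. Does anything survive? And is
the deletion really finished, or would one more round remove some of the
survivors?

Take \emph{iterated regret minimization}, introduced by \citet{HP08,HP12}.
In each round, every player keeps the strategies whose worst-case regret
is smallest, where regret is computed from the strategies that are still
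present. Their leading example is the Traveler's Dilemma. Two players
each name an integer from 2 to 100, and both are paid the smaller number;
if the numbers differ, the player who named the larger one then hands 2
to the other. The first round of deletion leaves $96,\ldots,100$, and the
second leaves only 97.

With pure strategies the two questions are easy, since there are only
finitely many strategies to delete. With infinitely many strategies, the
sets can shrink forever, and regrets change as they shrink. Two strategies
that are tied in every round might conceivably cease to be tied in the
limit. The basic theorem of \citet[Theorem~3.3]{HP08} says that, in a
finite game and from any nonempty closed product set of strategy profiles,
this does not happen: the limit is a nonempty product set and a fixed point
of the deletion operator.\footnote{Section and theorem numbers, and all
comparisons of proofs, refer to the 2008 arXiv version. Its other theorem,
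an epistemic characterization, is obtained there by unwinding definitions,
and we do not revisit it.}

The only earlier proof that we know of is the original one. It treats
pure strategies separately, establishes that regret is continuous, shows
by a sequence argument that one round of deletion preserves closedness,
and then obtains the fixed point from a convergent subsequence of
worst-case profiles. In this paper, we prove the same theorem in two
paragraphs, with no case distinction, no continuity of regret, no
subsequences, and no argument by contradiction. The regret-minimizing
strategies, the surviving profiles, and the profiles that witness a
survivor's regret are each an intersection of nested nonempty compact
sets, and that is the whole proof.

We also determine that the limit is unnecessary for convex initial sets.
Every round in which a player deletes something lowers the dimension of
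that player's set. Halpern and Pass conjectured that, starting from all
pure or all mixed strategies, the process stops within $\max_i|A_i|$
rounds. The dimension argument proves this for mixed strategies; a
$3\times 3$ game refutes it for pure strategies.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:irm} gives the
new proof, compares it with the original, and then turns to the number of
rounds. Earlier work is reviewed in Section~\ref{sec:related}, and
Section~\ref{sec:discussion} lists some remaining questions. The dimension
argument, on which the main proof does not depend, is in the appendix.

\section{Preliminaries}\label{sec:prelim}

Fix a finite strategic game $G=([n],A,\vec u)$, where
$A=A_1\times\cdots\times A_n$ and $u_i:A\to\mathbb R$. Write
$\Sigma_i\subseteq\mathbb R^{A_i}$ for the simplex of player $i$'s mixed
strategies, and $\Sigma=\Sigma_1\times\cdots\times\Sigma_n$. Player $i$'s
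expected utility $U_i:\Sigma\to\mathbb R$ is continuous, and is affine in
each player's strategy. For a profile $\vec\tau$, we write
$(\sigma,\vec\tau_{-i})$ for the result of replacing $\tau_i$ by $\sigma$.

A \emph{product set} is a set $\X=\X_1\times\cdots\times\X_n$ with
$\X_i\subseteq\Sigma_i$. If it is nonempty and closed, then it and its
factors are compact. We identify actions with vertices of the simplex, so
a set of pure profiles is just one kind of closed subset of $\Sigma$.

A \emph{chain} is a nonempty family of sets that is totally ordered by
inclusion. We use the finite intersection property in the following form:
\begin{quote}
(C)\quad \emph{A chain of nonempty compact subsets of Euclidean space has
a nonempty compact intersection.}
\end{quote}

\section{Iterated Regret Minimization in Strategic Games}\label{sec:irm}

\subsection{The Deletion Operator and Its Limit}\label{sec:main}

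For $\sigma\in\Sigma_i$ and $\vec\tau\in\Sigma$, let
\[
g_i(\sigma,\vec\tau)=U_i(\vec\tau)-U_i(\sigma,\vec\tau_{-i}).
\]
This is what player $i$ loses by playing $\sigma$ rather than $\tau_i$
against $\vec\tau_{-i}$. It is continuous, and does not depend on which
strategies have been deleted. Given a nonempty compact product set $\X$,
the regret of $\sigma\in\X_i$ is found by maximizing this loss over the
alternatives $\tau_i\in\X_i$, and then over the opponents' choices
$\vec\tau_{-i}\in\X_{-i}$. That is,
\begin{equation}\label{eq:regret}
\regret_i^{\X}(\sigma)=\max_{\vec\tau\in\X} g_i(\sigma,\vec\tau).
\end{equation}
The maximum is attained because $g_i$ is continuous and $\X$ is compact.

\begin{definition}
Let $\RM_i(\X)$ be the set of $\sigma\in\X_i$ such that
$\regret_i^{\X}(\sigma)\le\regret_i^{\X}(\sigma')$ for all
$\sigma'\in\X_i$, and let
$\RM(\X)=\RM_1(\X)\times\cdots\times\RM_n(\X)$. Given an initial product
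set $\Scal$, let
\[
\Scal^0=\Scal,\qquad \Scal^{k+1}=\RM(\Scal^k),\qquad
\Scal^\infty=\bigcap_k\Scal^k,\qquad
\Scal_i^\infty=\bigcap_k\Scal_i^k .
\]
We call the step from $\Scal^k$ to $\Scal^{k+1}$ \emph{round $k+1$}.
\end{definition}

These are the definitions of Halpern and Pass, who write
$\RM^\infty(\Scal)$ and $\RM_i^\infty(\Scal)$ for $\Scal^\infty$ and
$\Scal_i^\infty$. The proof below shows, in particular, that every round
is well defined.

\begin{theorem}[\citealp{HP08}, Theorem 3.3]\label{thm:main}
Let $G$ be a finite strategic game, and let $\Scal$ be a nonempty closed
product set of strategy profiles in $G$. Then $\Scal^\infty$ is nonempty,
$\Scal^\infty=\Scal_1^\infty\times\cdots\times\Scal_n^\infty$, and
$\RM(\Scal^\infty)=\Scal^\infty$.
\end{theorem}

\begin{proof}
Let $\X$ be a nonempty compact product set. For $\sigma'\in\X_i$, the set
\[
L(\sigma')=\{\sigma\in\X_i:\ g_i(\sigma,\vec\tau)\le\regret_i^{\X}(\sigma')
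\text{ for all }\vec\tau\in\X\}
\]
is compact, since it is cut out of $\X_i$ by closed conditions. By
\eqref{eq:regret}, it consists of the strategies whose regret is at most
that of $\sigma'$. So the sets $L(\sigma')$ are nonempty, form a chain,
and have intersection $\RM_i(\X)$, which is nonempty and compact by (C).
By induction, $\Scal^0\supseteq\Scal^1\supseteq\cdots$ are nonempty
compact product sets. By (C), so is
$\Scal^\infty=\bigcap_k\prod_i\Scal_i^k=\prod_i\Scal_i^\infty$.

Now let $\sigma,\sigma'\in\Scal_i^\infty$ and
$c=\regret_i^{\Scal^\infty}(\sigma)$. For every $k$, both strategies
survive round $k+1$ and $\Scal^k\supseteq\Scal^\infty$, so
\[
\regret_i^{\Scal^k}(\sigma')=\regret_i^{\Scal^k}(\sigma)\ge c .
\]
Thus the decreasing compact sets
$W^k=\{\vec\tau\in\Scal^k: g_i(\sigma',\vec\tau)\ge c\}$ are nonempty. By
(C) they share a point. It lies in $\Scal^\infty$, so
$\regret_i^{\Scal^\infty}(\sigma')\ge c$. Since $\sigma'$ was arbitrary,
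$\sigma\in\RM_i(\Scal^\infty)$. Hence $\RM(\Scal^\infty)=\Scal^\infty$.
\end{proof}

\subsection{Comparison to the Original Proof}

Both proofs rest on compactness, and two ingredients are taken from the
original. Halpern and Pass also obtain $\Scal^\infty\ne\emptyset$ from
the finite intersection property, and they also obtain the fixed point by
finding a worst-case profile in $\Scal^\infty$. The saving comes from two
changes.

First, their Lemma~B.1 analyzes one round in three stages: regret is
continuous, so it has a minimizer, and a limit of minimizers is a
minimizer. The first and third stages are separate arguments by
contradiction, using sequences. Writing $\RM_i(\X)$ as
$\bigcap_{\sigma'}L(\sigma')$ gives nonemptiness and closedness together,
and continuity of regret is never needed.

Second, their fixed-point argument assumes that a survivor is deleted in
the limit, compares its regret with the minimum regret in each round,
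chooses a worst-case profile for a better strategy in each round, extracts
a convergent subsequence, shows that its limit belongs to every $\Scal^k$,
and passes to the limit in an inequality. We keep \emph{all} the profiles
that reach one fixed threshold $c$. These sets are nested, so nothing has
to be chosen and nothing has to converge.

The shorter proof also uses less. Let each $\Sigma_i$ be any compact
Hausdorff space, where (C) still holds. Let $g_i(\sigma,\vec\tau)$ be any
real function that is lower semicontinuous in $\sigma$ and upper
semicontinuous in $\vec\tau$, and define regret by \eqref{eq:regret}. The
maximum is still attained, and the sets $L(\sigma')$ and $W^k$ are still
closed, so the proof applies unchanged. In particular,
Theorem~\ref{thm:main} holds for games with compact Hausdorff strategy
spaces and continuous utilities.

\subsection{The Number of Rounds}\label{sec:rounds}

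We return to finite games. At the end of their Section~3.4.2, Halpern and
Pass conjecture that $\max_i|A_i|$ rounds suffice, whether the initial set
is $A$ or $\Sigma$. We take these cases in turn, and then show that the
limit in Theorem~\ref{thm:main} cannot be dispensed with in general.

\subsubsection{Pure strategies}

\begin{example}
Start from $\Scal=A$ in the following game.
\[
\begin{array}{c|ccc}
 & b_1 & b_2 & b_3\\ \hline
a_1 & (2,2) & (2,1) & (1,0)\\
a_2 & (1,1) & (1,2) & (2,0)\\
a_3 & (0,0) & (0,0) & (0,2)
\end{array}
\]
The regrets of the remaining actions, listed in order of their indices,
are as follows.
\[
\begin{array}{c|c|c|c}
\text{round} & \text{player 1} & \text{player 2} & \text{deleted}\\ \hline
1 & 1,1,2 & 2,2,2 & a_3\\
2 & 1,1 & 1,1,2 & b_3\\
3 & 0,1 & 1,1 & a_2\\
4 & 0 & 0,1 & b_2
\end{array}
\]
Four rounds are needed, although each player has only three actions. So
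the conjecture fails for pure strategies. \qed
\end{example}

\subsubsection{Mixed strategies}

The example works because a player can be stuck with a tie in one round
and have it broken in the next. Convexity rules this out. The
\emph{dimension} of a nonempty convex set is that of its affine hull. The
next result is proved in the appendix.

\begin{theorem}\label{thm:convex}
Let $G$ be a finite strategic game, and let $\Scal$ be a nonempty closed
product set. If $\Scal_i$ is convex and has dimension $d$, then
$\Scal_i^k=\Scal_i^d$ for all $k\ge d$. In particular, if $\Scal=\Sigma$,
then $\Scal^k=\Scal^\infty$ for all $k\ge\max_i|A_i|-1$.
\end{theorem}

Thus the conjecture holds for mixed strategies, with a round to
spare.\footnote{Halpern and Pass describe one of their examples as showing
that $\max_i|A_i|$ rounds may be needed with mixed strategies. That
example takes $m$ rounds with $2m$ actions per player, so it is consistent
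with Theorem~\ref{thm:convex}.} For closed sets that are not convex, there
is no finite bound.

\begin{example}
Let player 2's utility be identically 0, so that player 2 never deletes
anything, and let player 1's utility be given by the following table.
\[
\begin{array}{c|rrr}
 & x & y & z\\ \hline
a & 1 & 0 & -2\\
b & 0 & 1 & -2\\
e & 0 & 0 & 0
\end{array}
\]
For $j\ge0$, let $\alpha_j=2^{-j}a+(1-2^{-j})e$ and
$\beta_j=2^{-j}b+(1-2^{-j})e$. The sets
$T^k=\{e\}\cup\{\alpha_j,\beta_j:j\ge k\}$ are closed. Relative to
$T^k\times A_2$, player 1's best payoffs against $x$, $y$, and $z$ are
$2^{-k}$, $2^{-k}$, and $0$. So $e$ has regret $2^{-k}$, while for
$j\ge k$, both $\alpha_j$ and $\beta_j$ have regret
\[
\max(2^{-k}-2^{-j},\ 2^{-k},\ 2^{1-j}).
\]
This is $2^{1-k}$ if $j=k$, and $2^{-k}$ if $j>k$. Hence
$\RM(T^k\times A_2)=T^{k+1}\times A_2$. Starting from $T^0\times A_2$, two
strategies are deleted in every round, and the limit $\{e\}\times A_2$ is
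never reached. \qed
\end{example}

\section{Related Work}\label{sec:related}

The solution concept and Theorem~\ref{thm:main} are due to
\citet{HP08,HP12}. Later, \citet{FLR10} gave algorithms for iterated
regret minimization in certain classes of games on trees and graphs. Their
concern is computation, rather than limits of closed sets of mixed
strategies.

Similar questions have been studied for other deletion operators.
\citet{DS02} show that iterated strict dominance can end with empty sets
or fail to converge in countably many steps, but has a unique nonempty
maximal reduction when strategy sets are compact and utilities are
continuous. \citet{Apt06} examines the need for transfinite iteration in
rationalizability. We do not use these results.

Closer to the argument here is the iteration of \emph{Chebyshev centers}.
If $g_i$ is replaced by a metric, then regret becomes the distance to the
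farthest point, and deletion keeps the points that minimize it. Iterating
centers of convex sets goes back to \citet{BM48}.
\citet[Proposition~3.4]{Niemiec11} shows that in a weakly convex compact
metric space the iterated centers shrink to a single point. Like Halpern
and Pass, he takes a convergent subsequence of worst-case points; our sets
$W^k$ play the role of that subsequence.

The tools that we use are standard. Intersecting a chain of sublevel sets
is the textbook proof that a lower semicontinuous function attains its
minimum on a compact set. Bounding a sequence of minimax problems by a drop
in dimension is familiar from the computation of the nucleolus
\citep[see][]{MPS79}. What is specific to regret in
Theorem~\ref{thm:convex} is the identity $g_i(\tau_i,\vec\tau)=0$, which
forces a player whose dimension does not drop to be completely indifferent.

\section{Discussion}\label{sec:discussion}

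The proof of Theorem~\ref{thm:main} uses almost nothing about games: only
that strategies are ranked by the worst case of a fixed loss function,
over a compact set that shrinks. The linear structure of mixed strategies
enters only when we count rounds. Two questions about that count are not
settled here.

\begin{itemize}
\item Starting from $\Sigma$, is the bound $\max_i|A_i|-1$ attained by
games with arbitrarily many actions?

\item Starting from $A$, at most $\sum_i(|A_i|-1)$ rounds can delete
anything, and our $3\times3$ game attains this bound. For which numbers of
players and actions is it attained?
\end{itemize}

\appendix
\section{Proofs}

Only Theorem~\ref{thm:convex} remains to be proved. From
Section~\ref{sec:main} we need just the fact that a round of deletion
takes a nonempty compact product set to another one.

\medskip
\noindent\textbf{Theorem~\ref{thm:convex}.} \emph{Let $G$ be a finite
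strategic game, and let $\Scal$ be a nonempty closed product set. If
$\Scal_i$ is convex and has dimension $d$, then $\Scal_i^k=\Scal_i^d$ for
all $k\ge d$. In particular, if $\Scal=\Sigma$, then
$\Scal^k=\Scal^\infty$ for all $k\ge\max_i|A_i|-1$.}
\medskip

Say that player $i$ is \emph{indifferent on} $\X$ if
$U_i(\cdot,\vec\tau_{-i})$ is constant on $\X_i$ for every
$\vec\tau\in\X$.

\begin{lemma}\label{lem:dim}
Let $\X$ be a nonempty compact product set with $\X_i$ convex. Then
$\RM_i(\X)$ is convex. If it has the same dimension as $\X_i$, then player
$i$ is indifferent on $\X$.
\end{lemma}

\begin{proof}
Let $Y=\RM_i(\X)$, and let $m$ be the regret of the strategies in $Y$.
Each function $g_i(\cdot,\vec\tau)$ is affine, so
\[
Y=\{\sigma\in\X_i: g_i(\sigma,\vec\tau)\le m
\text{ for all }\vec\tau\in\X\}
\]
is convex. Suppose that $\dim Y=\dim\X_i$, so that the affine hull of $Y$
contains $\X_i$. Choose $\sigma$ in the relative interior of $Y$, and
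$\vec\tau\in\X$ with $g_i(\sigma,\vec\tau)=m$. The affine function
$g_i(\cdot,\vec\tau)$ attains its maximum over $Y$ at a relative interior
point. It is therefore constant on the affine hull of $Y$, and hence on
$\X_i$. Evaluating it at $\tau_i$ gives $m=g_i(\tau_i,\vec\tau)=0$.

Every strategy in $Y$ is thus a best response in $\X_i$ to
$\vec\rho_{-i}$, for every $\vec\rho\in\X$. So the affine function
$U_i(\cdot,\vec\rho_{-i})$ is constant on $Y$, and hence on $\X_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By Lemma~\ref{lem:dim} and induction, every $\Scal_i^k$ is convex. Suppose
that $\dim\Scal_i^{k+1}=\dim\Scal_i^k$ for some $k<d$. Then player $i$ is
indifferent on $\Scal^k$, and hence on its subsets $\Scal^l$ for $l\ge k$.
In each of these sets all of $i$'s strategies have regret 0, so
$\Scal_i^l=\Scal_i^k$ for all $l\ge k$. Otherwise, the dimension drops in
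each of the first $d$ rounds, so $\Scal_i^d$ is a single point, which is
never deleted. This proves the first claim. The second follows because
$\Sigma_i$ has dimension $|A_i|-1$.
\end{proof}

\end{document}
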